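\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\DL}{\mathit{DL}}
\newcommand{\Not}{\mathit{not}\,}
\newcommand{\lto}{\leftarrow}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\SHI}{\mathcal{SHI}}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\NEXP}{\textup{2NEXP}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}

\title{Deciding Equivalence of Guarded Description Logic Programs\\ and Terminological Default Theories over Finite Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A description logic program (dl-program), like a terminological default theory, is written once and applied to many databases. We ask whether one can decide that two of them agree on every finite database. We show that one can for guarded, constant-free dl-programs over $\SHI$ terminologies in which roles receive only positive input. The programs may use default negation, recursion through the ontology, and the constraint operator on concepts. We treat weak answer sets, and strong answer sets with every dl-atom that mentions the constraint operator regarded as nonmonotonic. In both cases equivalence and strong equivalence are \NEXP-complete, and so is query containment for stratified programs. It is also \NEXP-complete whether two terminological default theories over a common $\SHI$ terminology have the same extensions for every finite ABox. The problems differ from their counterparts over infinite databases, and the truth of a dl-atom does not survive unravelling into a tree. We use Ramsey theory to decide where a fact can be derived, and a game from population control to decide whether all the required derivations fit into one finite database.
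\end{abstract}

\section{Introduction}

Description logic programs (dl-programs) combine answer set programming with an ontology (Eiter et al., 2008). A rule may contain a \emph{dl-atom}, which hands some predicates of the program to the ontology and asks whether a query follows. The answer may be negated by default, and it may feed the same predicates again.

Wang, You, Yuan, Shen and Eiter (2011) embedded ground dl-programs into the default logic of Reiter (1980), and proposed default logic as a foundation for this way of combining rules and ontologies. Conversely, the terminological default theories of Baader and Hollunder (1995) can be written as dl-programs (Eiter et al., 2008; Dao-Tran et al., 2009). Such translations explain what a program means on a given set of facts. One also wants to reason about a program before the facts are known. Do two programs have the same answer sets on every database? Do two sets of defaults have the same extensions for every ABox? Simplifying or verifying a knowledge base depends on these questions. Grounding does not answer them, since there are infinitely many databases.

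Two established methods come close. For rules with guarded negation and no ontology, one unravels a counterexample into a tree-like structure and applies automata (B\'ar\'any et al., 2012, 2015). But a dl-atom can say that a graph is not 3-colourable, and unravelling destroys this. For ontology-mediated queries, one uses constraint satisfaction and Ramsey theory (Bienvenu et al., 2014; Bourhis and Lutz, 2016; Barsukov et al., 2025). But this needs queries that are preserved under homomorphisms, which rules out default negation.

The combination has a further difficulty. With negation, a program can demand a derivation at \emph{every} element of the database. Each derivation may involve new elements, which need derivations in turn. The dl-atoms that must stay false can prevent this process from ever closing up, so that all counterexamples are infinite. To our knowledge, no decision procedure was known for equivalence over all finite databases when default negation is combined with recursion through an ontology that has disjunction.

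We give one. It applies to constant-free programs over $\SHI$ terminologies with positive role inputs, under the answer set semantics fixed in Section~\ref{sec:prelim}. The rules must be \emph{guarded}: each head, negated atom and dl-atom has at most one variable, or has all its variables in one positive body atom. The positive body is otherwise arbitrary, and no stratification is assumed. Our contributions are the following.
\begin{itemize}
\item Equivalence and strong equivalence of guarded dl-programs over finite databases are \NEXP-complete. So is the containment of the brave consequences of one program in the cautious consequences of another, which for stratified programs is ordinary query containment (Theorem~\ref{thm:main}).
\item It is \NEXP-complete whether two terminological default theories over a common $\SHI$ terminology have the same extensions for every finite ABox (Theorem~\ref{thm:default}). The defaults may be built from arbitrary $\SHI$ concepts.
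\item Both results rest on a characterization of the existence of finite answer sets by a parity game (Theorem~\ref{thm:game}).
\end{itemize}

The guiding idea comes from default logic, where an extension can be viewed as a set of classical models. We annotate an answer set with models of the ontology, called \emph{worlds}, that refute its false dl-atoms. There is no bound on the number of worlds. We record only which behaviours they show on a tuple, in order of first appearance. Two Ramsey theorems show that this is enough to decide where facts can be derived. We then treat the worlds as tokens that move from one tuple to the next. A finite answer set exists exactly when finitely many tokens suffice, and this is a version of the population control problem of Bertrand et al.\ (2019).

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:neg} removes default negation, Section~\ref{sec:types} decides derivability, and Section~\ref{sec:finite} constructs finite models. The main theorems follow in Section~\ref{sec:main}. Sections~\ref{sec:related} and~\ref{sec:concl} discuss related work and limits. The lower bounds are proved in the appendix.

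\section{Preliminaries}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$. For inputs of size $n$, \emph{exponential} means $2^{n^{O(1)}}$ and \emph{doubly exponential} means $2^{2^{n^{O(1)}}}$. The class \NEXP{} is nondeterministic doubly exponential time.

\subsection{Description logics}

In $\SHI$, a role is a role name or its inverse. Concepts are built from concept names by $\neg$, $\sqcap$ and $\forall R.C$, with $\top,\bot,\sqcup,\exists$ as abbreviations. An \emph{ontology} (or terminology) $O$ is a finite set of concept inclusions, role inclusions and transitivity axioms, with the usual first-order semantics. It mentions no individuals; assertions will come from the database. The fragment $\ALC$ has no inverses, role inclusions or transitivity axioms. Concept satisfiability with respect to a $\SHI$ ontology is decidable in exponential time (Tobies, 2001).

\subsection{Description logic programs}

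An \emph{interpretation} $I$ consists of a nonempty set $\dom(I)$ of constants and a set of ground atoms over it, called \emph{facts}. A \emph{database} over a finite set $\sigma$ of predicates is a finite interpretation that uses only predicates of $\sigma$. A \emph{homomorphism} is a map of constants that sends facts to facts. An element, tuple or fact is \emph{over} a tuple $t$ if all its constants occur in $t$.

A \emph{dl-atom} has the form $\alpha(\vec x)=\DL[\lambda;Q](\vec x)$. The query $Q(\vec x)$ is $C(x)$, $R(x,y)$, $\neg R(x,y)$ or $C\sqsubseteq C'$, for concepts $C,C'$ and a role $R$. The list $\lambda$ consists of inputs $C\oplus p$, $C\odot p$, $C\ominus p$ and $R\oplus p$. Given $I$, these inputs add to $O$, respectively, the assertions
\[
C(a)\text{ for }p(a)\in I,\quad \neg C(a)\text{ for }p(a)\in I,\quad \neg C(a)\text{ for }p(a)\notin I,\quad R(a,b)\text{ for }p(a,b)\in I,
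\]
where $a,b\in\dom(I)$. Calling the result $O(I;\lambda)$, we put $I\models\alpha(t)$ iff $O(I;\lambda)\models Q(t)$. The symbol $\ominus$ is the \emph{constraint operator}. We read $C\odot p$ as $\neg C\oplus p$.

A \emph{dl-program} consists of an ontology and a finite set $P$ of constant-free rules
\[
H\lto B_1,\dots,B_m,\Not B_{m+1},\dots,\Not B_n,
\]
where $H$ is an ordinary atom and each $B_i$ is an ordinary atom or a dl-atom. Variables range over all constants of the database. It does no harm to let each dl-atom carry its own ontology. We allow this, and identify a program with its rules.

\begin{definition}
A \emph{guard} of an atom or dl-atom in a rule is a positive ordinary body atom that contains all its variables. A program is \emph{guarded} if, in every rule, the head, each negated atom and each dl-atom has a guard or has at most one variable.
\end{definition}

Some body literals are designated as \emph{evaluated}. They include all negated literals and all dl-atoms with $\ominus$, and no positive ordinary atom. To form the reduct $P^I$, ground $P$ over $\dom(I)$, delete the rules with an evaluated literal that is false in $I$, and delete the evaluated literals from the other rules. Then $I$ is an \emph{answer set of $P$ on $D$} if $\dom(I)=\dom(D)$ and $I$ is the least model of $P^I$ containing $D$.

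Evaluating all dl-atoms gives the \emph{weak} answer sets. Evaluating as few as possible gives the \emph{strong} answer sets of Eiter et al.\ (2008), with the $\ominus$-free dl-atoms as those known to be monotonic. Wang et al.\ (2011) use semantic monotonicity instead. The two conventions agree when no ground dl-atom with $\ominus$ is monotonic, and in particular on $\ominus$-free programs. Our upper bounds hold for every designation of evaluated literals.

In the following problems $\sigma$ is part of the input, and $D$ ranges over all databases over $\sigma$.
\begin{itemize}
\item \emph{Satisfiability}: does some answer set of $P$ on some $D$ contain a given nullary atom $g$?
\item \emph{Equivalence}: do $P_1$ and $P_2$ have the same answer sets on every $D$?
\item \emph{Containment}, for a predicate $p$: on every $D$, is every $p$-fact in some answer set of $P_1$ in all answer sets of $P_2$?
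\item \emph{Strong equivalence}: do the groundings of $P_1$ and $P_2$ over any finite nonempty set of constants have the same answer sets after any common finite set of ground rules is added?
\end{itemize}
The predicates of $\sigma$ may occur in heads, so equivalence includes uniform equivalence. For programs with exactly one answer set on each database, such as stratified ones, containment is the usual query containment.

\begin{example}\label{ex:cycle}
Let $O$ say that $R$ is transitive and that $S\sqsubseteq\forall R.\neg S$. The dl-atom $\alpha(x)=\DL[R\oplus e;\neg S](x)$ holds exactly when $x$ lies on a cycle of $e$-facts. Consider the guarded program
\[
\mathit{out}(x)\lto e(x,y),\qquad \mathit{stop}\lto\Not\mathit{out}(x),\qquad \mathit{stop}\lto\alpha(x),\qquad g\lto\Not\mathit{stop},
\]
with $\sigma=\{e\}$. Every finite graph has a sink or a cycle, so deleting the last rule gives an equivalent program. On an infinite path, the last rule would derive $g$.
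\end{example}

The next lemma is the known link between ontologies and constraint satisfaction (Bienvenu et al., 2014; Lutz and Wolter, 2017), in the form that we need.

\begin{lemma}\label{lem:template}
Let $\alpha$ be an $\ominus$-free dl-atom with $j$ arguments, and fix a finite set of predicates that includes its inputs. One can compute in exponential time a finite, possibly empty structure $B_\alpha$ for these predicates and a set $N_\alpha\subseteq B_\alpha^j$ such that, for all $I$ and $t$,
\[
I\not\models\alpha(t)\quad\text{iff}\quad\text{some homomorphism }h:I\to B_\alpha\text{ has }h(t)\in N_\alpha .
\]
\end{lemma}
\begin{proof}
Take the concepts in $O$ and $\alpha$, and $\forall R.X$ for a fresh name $X$ if the query is $R(x,y)$. Close this set under subconcepts, single negation, and replacement of $\forall S.C$ by $\forall T.C$ for the roles $T$ of $O$ and their inverses. The \emph{profile} of an element of a model of $O$ is the set of these concepts that it satisfies. The elements of $B_\alpha$ are the profiles.

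Let $\sqsubseteq^*$ be the reflexive and transitive closure of the role inclusions and their inverses. Write $s\to_R s'$ if, for each $\forall S.C\in s$ with $R\sqsubseteq^*S$, the profile $s'$ contains $C$, and contains $\forall T.C$ for each transitive $T$ with $R\sqsubseteq^*T\sqsubseteq^*S$. Call $(s,s')$ \emph{$R$-compatible} if $s\to_Rs'$ and $s'\to_{R^-}s$.

A set of assertions of the above concepts and of roles is consistent with $O$ iff its individuals can be given profiles that contain the asserted concepts and are compatible along the asserted roles. Necessity is clear. For sufficiency, take disjoint models realizing these profiles, one for each individual. Add the asserted edges and close under the role axioms. Each resulting $S$-edge is a compatible edge of a subrole of $S$, or comes from a path of compatible edges of subroles of a transitive $T\sqsubseteq^*S$. By induction on concepts, every element keeps its profile.

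Now let $p$ hold in $B_\alpha$ of the profiles that contain $C$ for every input $C\oplus p$, or of the pairs that are $R$-compatible for every input $R\oplus p$. Predicates that are not inputs hold of all tuples. For the query $C(x)$, let $N_\alpha$ consist of the profiles without $C$. For $\neg R(x,y)$, take the $R$-compatible pairs. For $R(x,y)$, take the pairs $(s,s')$ with $\forall R.X\in s$ and $X\notin s'$. For $C\sqsubseteq C'$, put the empty tuple in $N_\alpha$ iff some profile contains $C$ and not $C'$. The last case is correct because models of $O$ are closed under disjoint union.
\end{proof}

A program without $\Not$ and $\ominus$ \emph{derives} a fact from $I$ if the fact belongs to its least model containing $I$, with domain $\dom(I)$. By Lemma~\ref{lem:template}, homomorphisms preserve the truth of $\ominus$-free dl-atoms. Hence they send derived facts to derived facts.

\subsection{Results used in the proofs}\label{sec:tools}

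\paragraph{Ramsey classes.}
A class $\mathcal K$ of finite relational structures is \emph{Ramsey} if for all $A,B\in\mathcal K$ and every $c$ there is $C\in\mathcal K$ with the following property: each $c$-colouring of the copies of $A$ in $C$ is constant on those inside some copy of $B$. The class $\mathcal R$ of all finite linearly ordered structures in a relational language is Ramsey (Ne\v set\v ril and R\"odl, 1977; Abramson and Harrington, 1978).

A structure is \emph{irreducible} if any two distinct elements occur together in a tuple of some relation. A \emph{completion} of $C$ is an irreducible $C'$ with a homomorphism $C\to C'$ that is an embedding on each irreducible substructure. A class $\mathcal K\subseteq\mathcal R$ is \emph{locally finite} if for each $C_0\in\mathcal R$ there is an $n$ such that a finite $C$ has a completion in $\mathcal K$ whenever
\begin{itemize}
\item $C_0$ is a completion of $C$,
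\item every irreducible substructure of $C$ is in $\mathcal K$, and
\item every substructure of $C$ with at most $n$ elements has a completion in $\mathcal K$.
\end{itemize}
Hubi\v cka and Ne\v set\v ril (2019, Theorem 2.1 of the arXiv version) proved that a hereditary, locally finite class $\mathcal K\subseteq\mathcal R$ with strong amalgamation is Ramsey.

\paragraph{The dual Ramsey theorem.}
A surjection $\rho:[m']\to[m]$ is \emph{rigid} if $\min\rho^{-1}(i)$ increases with $i$. Graham and Rothschild (1971) proved that for all $d\le m$ and $c$ there is an $m'$ with the following property. For each $c$-colouring of the rigid surjections $[m']\to[d]$, there is a rigid $\rho:[m']\to[m]$ such that all $\gamma\circ\rho$ with $\gamma:[m]\to[d]$ rigid have the same colour.

For a word $z$, let $\red(z)$ be the list of its distinct letters in order of first occurrence. Then $z=\red(z)\circ\gamma$ for a unique rigid $\gamma$, and $\red(z\circ\rho)=\red(z)$ for rigid $\rho$. Applying the theorem once for each list gives:
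\begin{itemize}
\item[(GR)] For every finite alphabet $\Omega$ and all $m,c$ there is an $m'$ such that, for every $c$-colouring of $\Omega^{m'}$, there is a rigid $\rho:[m']\to[m]$ for which the colour of $z\circ\rho$, $z\in\Omega^m$, depends only on $\red(z)$.
\end{itemize}

\paragraph{Finite models and games.}
Consider a finite conjunction of sentences of the forms $\exists\vec y\,\psi$, $\neg\exists\vec y\,\psi$ and $\forall\vec x\,(T(\vec x)\to\exists\vec y\,\psi)$, where $T$ is a predicate and $\psi$ is a conjunction of atoms and equalities. It belongs to guarded-negation first-order logic, so it has a finite model if it has a model (B\'ar\'any et al., 2015). We also use that finite parity games are determined, with positional winning strategies (Emerson and Jutla, 1991).

\section{Eliminating Default Negation}\label{sec:neg}

An answer set is closed under the rules, and each of its facts has a derivation. We separate these two requirements.

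\begin{definition}
A \emph{support system} consists of a finite set of \emph{base} predicates $p$, each with a fresh copy $p'$, and two finite sets $\Pi,\Pi'$ of constant-free rules without $\Not$ and $\ominus$, such that:
\begin{itemize}
\item $\Pi$ uses only base predicates. Its heads are possibly empty disjunctions of atoms. Each head atom and each dl-atom has a guard or at most one variable.
\item The heads of $\Pi'$ are atoms with primed predicates.
\end{itemize}
A model $M$ of $\Pi$ over the base predicates is \emph{self-supporting} if $\Pi'$ derives $p'(t)$ from $M$ for every fact $p(t)$ of $M$.
\end{definition}

\begin{proposition}\label{prop:reduce}
Satisfiability of guarded dl-programs reduces in polynomial time to the existence of a finite self-supporting model.
\end{proposition}
\begin{proof}
We first remove the evaluated dl-atoms, by a guarded version of the translations $\pi$ and $\sigma$ of Wang et al.\ (2011). For each $p$ used with $\ominus$, add $\pi_p(x)\lto\Not p(x)$. Let $\alpha^\circ$ be $\alpha$ with every $C\ominus p$ replaced by $C\odot\pi_p$. For each evaluated occurrence of a dl-atom $\alpha(\vec y)$, with guard $G$, take fresh predicates $q,\tilde q$ and add
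\[
q(\vec y)\lto G,\alpha^\circ(\vec y),\qquad \tilde q(\vec y)\lto G,\Not q(\vec y).
\]
Here $\alpha^\circ$ is not evaluated, and $G$ is omitted if there is no guard. Replace the literal by $\Not q(\vec y)$ if it was negative, and by $\Not\tilde q(\vec y)$ if it was positive.

In an answer set, the auxiliary facts are determined by the original part $I$. With these facts, each new literal has the value of the old one whenever its guard is in $I$. So the reducts of the old and the rewritten rules differ only in rules with a positive ordinary body atom outside $I$. Such rules hold in all subsets of $I$, and do not affect whether $I$ is the least model. Thus answer sets are preserved up to the auxiliary facts.

Now every rule has the form $H\lto B,\Not q_1(\vec y_1),\dots,\Not q_l(\vec y_l)$, where $B$ contains no evaluated literal. The base predicates are those of the program and of $\sigma$, the goal $g$, and a fresh $q^-$ for each negated predicate $q$. For each rule put
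\[
H\vee q_1(\vec y_1)\vee\dots\vee q_l(\vec y_l)\lto B\ \text{ in }\Pi,\qquad H'\lto B',q_1^-(\vec y_1),\dots,q_l^-(\vec y_l)\ \text{ in }\Pi',
\]
where priming also applies to the inputs of dl-atoms. Add the fact $g$ and the constraints $\lto q(\vec x),q^-(\vec x)$ to $\Pi$. Add $p'(\vec x)\lto p(\vec x)$ to $\Pi'$ whenever $p\in\sigma$ or $p$ is some $q^-$.

An answer set containing $g$ becomes a self-supporting model when each $q^-$ is interpreted as the complement of $q$. Conversely, let $M$ be a finite self-supporting model. Let $I$ be $M$ without the $q^-$-facts, and let $D$ be its $\sigma$-part. By $\Pi$, the interpretation $I$ contains $g$ and is a model of $P^I$. Since $q^-$ is disjoint from $q$, a derivation in $\Pi'$ gives a derivation from $D$ in $P^I$. So $I$ is the least model of $P^I$ containing $D$.
\end{proof}

\section{Deciding Where Facts Can Be Derived}\label{sec:types}

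In this section and the next we fix a support system. Let $r\ge1$ bound the arities of its base predicates.

\subsection{Annotations and types}

Introduce a predicate $\bar p$ for each base predicate $p$, and a predicate $d_\alpha$ for each dl-atom $\alpha$ of $\Pi$. The \emph{pattern} of a rule of $\Pi$ describes a violation of that rule. It consists of the ordinary body atoms, $d_\alpha(\vec x)$ for each dl-atom $\alpha(\vec x)$ in the body, and $\bar p(\vec x)$ for each head atom $p(\vec x)$. A \emph{match} of a set of atoms in an interpretation $A$ is an assignment of its variables that sends all its atoms to facts. We call $A$ \emph{admissible} if no pattern has a match in it.

A \emph{world} on $A$ is a pair $(\alpha,h)$. Its \emph{sort} $\alpha$ is a dl-atom of $\Pi$ or a dummy symbol $*$, and $h:\dom(A)\to B_\alpha$ is an arbitrary map. Here $B_*$ is the one-element structure in which all atoms hold.

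\begin{definition}
An \emph{annotation} $\fA$ is a finite admissible interpretation $A$ of the predicates $p,\bar p,d_\alpha$, together with a linear order on $\dom(A)$ and a sequence of $m\ge1$ worlds. A tuple $t$ is \emph{good} if the following hold for all base predicates $p$, all dl-atoms $\alpha$ of $\Pi$, and all tuples $u$ over $t$ of the appropriate length.
\begin{itemize}
\item[(G1)] $p(u)\in A$ or $\bar p(u)\in A$.
\item[(G2)] If $p(u)\in A$, then $p(h(u))$ holds in $B_\beta$ for every world $(\beta,h)$.
\item[(G3)] $d_\alpha(u)\in A$, or some world $(\alpha,h)$ has $h(u)\in N_\alpha$.
\end{itemize}
The \emph{base part} of $\fA$ consists of $\dom(A)$ and the facts with base predicates.
\end{definition}

\begin{lemma}\label{lem:models}
(i) Every finite model of $\Pi$ is the base part of an annotation in which all tuples are good.

(ii) If every element and every base fact of an annotation is over a good tuple, then its base part is a model of $\Pi$.
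\end{lemma}
\begin{proof}
(i) Interpret $\bar p$ as the complement of $p$, and $d_\alpha$ as the set of tuples satisfying $\alpha$. The result is admissible. Take any order, the dummy world, and a world from Lemma~\ref{lem:template} for each false $\alpha(u)$.

(ii) By (G2), every world is a homomorphism from the base part. Suppose that an instance of a rule is violated. By guardedness, each of its dl-atoms and head atoms is over a good tuple. For a dl-atom $\alpha(u)$, which is true, (G3) and Lemma~\ref{lem:template} give $d_\alpha(u)\in A$. For a head atom $p(u)$, which is false, (G1) gives $\bar p(u)\in A$. So the pattern has a match, a contradiction.
\end{proof}

A \emph{piece} is a subset of a pattern, or a single atom with distinct variables. A \emph{partial match} of a tuple $t=(t_1,\dots,t_k)$ is a pair $(\varphi,s)$ of a piece $\varphi$ and a partial map $s$ from its variables to $[k]$, such that $x\mapsto t_{s(x)}$ extends to a match of $\varphi$. The map $s$ may be empty.

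\begin{definition}
The \emph{shape} of a tuple $t$ in an annotation consists of its partial matches and of the relations $=$ and $<$ between its entries, recorded by position. The \emph{letter} of $t$ in a world $(\alpha,h)$ is $(\alpha,h(t))$. The \emph{word} of $t$ is the sequence $z$ of its letters in the $m$ worlds. The \emph{full type} of $t$ consists of its shape and $z$. The \emph{type} $\tp(t)$ consists of its shape and $\red(z)$.
\end{definition}

By a type we always mean the type of some tuple in some annotation. The type of $t$ determines the facts over $t$, the types of the tuples over $t$, and whether $t$ is good.

\begin{lemma}\label{lem:count}
The types of nonempty tuples of polynomial length can be listed in doubly exponential time.
\end{lemma}
\begin{proof}
There are exponentially many possible partial matches and letters. Given a candidate shape, take a tuple with the prescribed equalities and order, and attach a fresh copy of $\varphi$ along $s$ for each prescribed $(\varphi,s)$. This interpretation has exponential size, and it maps homomorphically to every realization of the shape, respecting the tuple. Hence the shape is realizable iff this interpretation is admissible and gives the tuple no further partial match. Worlds are arbitrary maps. So a realizable shape can be combined with any nonempty list of distinct letters that respect its equalities.
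\end{proof}

The next lemma is the usual reason for working with pieces (Cherlin et al., 1999).

\begin{lemma}\label{lem:glue}
Let $A_1,A_2$ be disjoint admissible interpretations. Let $t_1,t_2$ be possibly empty tuples in them with the same equalities and partial matches. Let $A$ be their union with $t_1$ and $t_2$ identified. Then $A$ is admissible, and every tuple of $A_i$ has the same partial matches in $A$ as in $A_i$.
\end{lemma}
\begin{proof}
Let $f$ be a match of a piece $\varphi$ in $A$. Let $\varphi_2$ consist of the atoms that $f$ does not send to facts of $A_1$. Then $f$ matches $\varphi_2$ in $A_2$. By hypothesis, $\varphi_2$ has a match in $A_1$ that agrees with $f$ on the variables sent into the common tuple. The other variables of $\varphi_2$ do not occur in $\varphi\setminus\varphi_2$. We thus obtain a match of $\varphi$ in $A_1$ that agrees with $f$ on every variable that $f$ sends into $A_1$. Both claims follow from this and the symmetric statement.
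\end{proof}

\subsection{Making colourings depend on types}

The \emph{context} of an annotation consists of the sequence of sorts of its worlds and the set of pieces that have a match in it. It is determined by the full type of any tuple.

\begin{lemma}\label{lem:ramsey}
For every annotation $\fA$ and all $k,c$ there is an annotation $\fB$ with the following property. For every $c$-colouring of the nonempty tuples of $\fB$ of length at most $k$, there is a map $e$ from $\fA$ to $\fB$ that preserves the full types of such tuples, and for which the colour of $e(t)$ depends only on the full type of $t$.
\end{lemma}
\begin{proof}
Let $q\ge\max(k,2)$ bound the number of variables of a piece, and let $l$ bound its number of atoms. Consider only annotations with the context of $\fA$. For such an annotation $\fB$, let $\hat\fB$ be its ordered domain with one relation $R_\xi$ for each full type $\xi$ of length between $1$ and $q$, holding of the tuples of that full type. Let $\mathcal K$ be the hereditary class of structures that embed in some $\hat\fB$. We show that $\mathcal K$ is Ramsey.

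A full type of any length is determined by the context and its restrictions of length at most $q$. So Lemma~\ref{lem:glue} lets us glue two annotations along a common substructure in $\mathcal K$. Their worlds agree on it, and their orders have a common linear extension. This gives strong amalgamation.

For local finiteness take $n=q(l+1)$, and let a nonempty $C$ and $C_0$ satisfy the three conditions of Section~\ref{sec:tools}. For each $\xi$ and each tuple $t\in R_\xi$ of $C$, attach along $t$ a fresh copy of an annotation realizing $\xi$. Let $A$ be the union of these copies. Each element of $C$, and each such $t$, spans an irreducible substructure, which lies in $\mathcal K$. Hence the copies cover $C$, have the right equalities, and have worlds that agree on shared elements. The homomorphism to $C_0$ shows that the relation $<$ of $C$ extends to a linear order on $A$.

Let $t_0\in R_{\xi_0}$, and let $f$ match a piece $\varphi$ in $A$. Split $\varphi$ into $\varphi_1,\dots,\varphi_j$, with $j\le l$, so that $f$ matches $\varphi_i$ in the copy attached at $t_i\in R_{\xi_i}$ and these copies are distinct. The substructure of $C$ on $t_0,\dots,t_j$ has a homomorphism $f_0$ to some $\hat\fB$. As $f_0(t_i)$ has full type $\xi_i$, the piece $\varphi_i$ has a match in $\fB$ that agrees with $f_0\circ f$ on the variables sent into $t_i$. A variable of $\varphi_i$ that also occurs in another part, or is sent into $t_0$, is sent into $t_i$. So these matches combine to a match of $\varphi$ in $\fB$ that agrees with $f_0\circ f$ on the variables sent into $t_0$.

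It follows that $A$ is admissible, and that $t_0$ has no partial match outside $\xi_0$. The copy attached at $t_0$ supplies those in $\xi_0$. Thus every tuple in a relation of $C$ has the prescribed full type in $A$. In an irreducible substructure of $C$, the order is linear and every nonempty tuple of length at most $q$ lies in exactly one $R_\xi$. The inclusion is therefore an embedding on it, and $A$ provides a completion of $C$ in $\mathcal K$.

So $\mathcal K$ is Ramsey. Apply this successively to the isomorphism types of substructures of $\hat\fA$ with at most $k$ elements, colouring a copy by the colours of all tuples of length at most $k$ over it. The order makes copies rigid, so this is well defined. We obtain a member of $\mathcal K$, and hence some $\hat\fB$, with the stated property.
\end{proof}

Full types still depend on the number of worlds. The dual Ramsey theorem removes this dependence.

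\begin{lemma}\label{lem:canon}
Suppose that the nonempty tuples of length at most $k$ in all annotations are coloured from one finite set. Then there is a function $f$ from types to colours with the following property. Every type of length between $1$ and $k$ is realized by a tuple $s$ in some annotation such that each nonempty tuple $u$ over $s$ of length at most $k$ has colour $f(\tp(u))$.
\end{lemma}
\begin{proof}
Choose finitely many annotations that together realize all these types. By repeating last worlds, assume that each has $m$ worlds. Let $\Omega$ be the set of letters of tuples of length at most $k$. Let $c$ be the number of functions from the shapes of such tuples to the colours. Take $m'$ from (GR).

For a chosen $\fA$ with worlds $w_1,\dots,w_m$ and a rigid $\rho:[m']\to[m]$, let $\fA\rho$ be $\fA$ with the worlds $w_{\rho(1)},\dots,w_{\rho(m')}$. A tuple with word $z$ in $\fA$ has word $z\circ\rho$ in $\fA\rho$, and so has the same type.

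Group the finitely many $\fA\rho$ by context. Form the disjoint union of each group, which preserves full types by Lemma~\ref{lem:glue}, and apply Lemma~\ref{lem:ramsey} to it. Different groups have different full types. We therefore get one function $f_1(\theta,z')$ of shapes $\theta$ and words $z'\in\Omega^{m'}$ with the following property: each $\fA\rho$ maps into an annotation, preserving full types, so that the images of its tuples are coloured according to $f_1$. Extend $f_1$ arbitrarily to all pairs $(\theta,z')$.

Colour $z'$ by the function $f_1(\cdot,z')$. By (GR) there is a $\rho$ for which $f(\theta,\red(z))=f_1(\theta,z\circ\rho)$ is well defined for $z\in\Omega^m$. The images of the annotations $\fA\rho$, for this $\rho$, contain the required tuples.
\end{proof}

\subsection{Supporting sets}

A \emph{position} is the type $\tau$ of a good $r$-tuple. A \emph{step from $\tau$} is the type of a concatenation $tu$ of two good $r$-tuples with $\tp(t)=\tau$. It \emph{leads to} the position $\tp(u)$. Let $Y$ be a set of steps from $\tau$, and let $t$ have type $\tau$ in $\fA$. We write $\fA[t,Y]$ for the interpretation with the domain of $\fA$ that contains the base facts over the tuples $u$ with $\tp(tu)\in Y$.

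\begin{definition}
The set $Y$ \emph{supports} $\tau$ if there are an annotation $\fA$ and a tuple $t$ of type $\tau$ in it such that $\Pi'$ derives $p'(u)$ from $\fA[t,Y]$ for every base fact $p(u)$ over $t$.
\end{definition}

A superset of a supporting set is supporting. The definition puts no bound on the size of $\fA$, but the property is nevertheless decidable.

\begin{proposition}\label{prop:support}
Given $\tau$ and $Y$, one can construct a propositional formula that is satisfiable iff $Y$ does not support $\tau$. This takes time doubly exponential in the size of the support system.
\end{proposition}
\begin{proof}
We first express $\Pi'$ by a set $\Theta$ of universally quantified clauses. Replace each dl-atom $\alpha(\vec x)$ in its rules by a fresh atom $e_\alpha(\vec x)$. With fresh predicates $c_{\alpha,b}$ for $b\in B_\alpha$, add
\begin{align*}
& e_\alpha(\vec x)\vee\textstyle\bigvee_{b}c_{\alpha,b}(\vec x,y),\\
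& \neg p(\vec y)\vee\textstyle\bigvee_i\neg c_{\alpha,b_i}(\vec x,y_i) &&\text{whenever $p(\vec b)$ is false in $B_\alpha$,}\\
& e_\alpha(\vec x)\vee\textstyle\bigvee_i\neg c_{\alpha,b_i}(\vec x,x_i) &&\text{whenever $\vec b\notin N_\alpha$.}
\end{align*}
These clauses allow $e_\alpha(t)$ to be false exactly when a homomorphism as in Lemma~\ref{lem:template} exists. So the models of $\Pi'$ are the restrictions of the models of $\Theta$. The set $\Theta$ has exponential size. Let $k\ge r$ be a polynomial bound on its arities and on the number of variables in a clause.

The formula has a variable $[p,\xi]$ for each $j$-ary predicate $p$ (base, primed or fresh) and each type $\xi$ of length $r+j$. Given $\fA$ and $t$ of type $\tau$, translate a ground atom $p(u)$ to $[p,\tp(tu)]$. The formula consists of the translations, for all such $\fA$ and $t$, of
\begin{itemize}
\item[(a)] the ground instances of $\Theta$ over the domain of $\fA$;
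\item[(b)] the facts of $\fA[t,Y]$;
\item[(c)] the clause $\bigvee\neg p'(u)$, taken over the base facts $p(u)$ over $t$.
\end{itemize}
Each translated clause can be read off from the type of one tuple of length at most $r+k$ that begins with $t$. By Lemma~\ref{lem:count}, the formula can be constructed in doubly exponential time.

By definition, $Y$ fails to support $\tau$ iff the ground clauses (a)--(c) have a model $M_{\fA,t}$ for every $\fA$ and $t$. A satisfying assignment of the formula defines such models at once.

Conversely, suppose that these models exist. If $t$ has type $\tau$ in $\fA$, colour $tu$ by the set of predicates $p$ with $p(u)\in M_{\fA,t}$. Colour all other tuples by $\emptyset$. Take $f$ from Lemma~\ref{lem:canon} for length $r+k$, and make $[p,\xi]$ true iff $p\in f(\xi)$. For a clause read off from a type $\xi$, consider the realization of $\xi$ given by that lemma. There the assignment agrees with $M_{\fA,t}$ on all atoms of the corresponding ground clause. So the clause is satisfied.
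\end{proof}

\section{Constructing Finite Models}\label{sec:finite}

Supports can be glued along their tuples, again and again, but this gives an infinite model in general. We now identify the obstacle to making it finite.

\subsection{Flows of finite capacity}

Let $\Lambda$ be the set of letters of $r$-tuples. Its size $L$ is exponential. The \emph{graph} of a step $\tp(tu)$ is the set of pairs $(a,b)\in\Lambda^2$ such that some world gives $t$ the letter $a$ and $u$ the letter $b$.

A \emph{flow} is a sequence $G_0,G_1,\dots$ of nonempty relations on $\Lambda$, where $G_i$ has domain $\Lambda_i$ and range $\Lambda_{i+1}$. The graphs of consecutive steps form a flow. An \emph{accumulator} is a sequence of sets $Z_i\subseteq\Lambda_i$ with $G_i(Z_i)\subseteq Z_{i+1}$. It has an \emph{entry} at time $i$ if some $(a,b)\in G_i$ has $a\notin Z_i$ and $b\in Z_{i+1}$. An infinite flow has \emph{finite capacity} if each accumulator has only finitely many entries. These notions are due to Bertrand et al.\ (2019).

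\begin{example}[Continued from Example~\ref{ex:cycle}]
Follow a path of $e$-facts on which $\alpha$ is false, and consider the worlds of sort $\alpha$ in which the current element satisfies $\forall R.\neg S$. By transitivity, a world in this set stays in it. On passing from $a$ to $b$, a world with $S$ at $b$ enters the set. An infinite path therefore gives infinitely many entries, and needs infinitely many worlds.
\end{example}

The following construction is a variant of the tracking lists of Bertrand et al.

\begin{lemma}\label{lem:aut}
There is a deterministic automaton with $2^{O(L^3)}$ states and priorities on its transitions, constructible in time $2^{O(L^3)}$, such that an infinite flow has finite capacity iff the least priority seen infinitely often is even.
\end{lemma}
\begin{proof}
A state is a list of families, each consisting of at most $L$ subsets of $\Lambda$. The initial list is empty. On reading $G$, say that a family \emph{leaks} if, for one of its sets $Z$, an edge of $G$ leads from outside $Z$ into $G(Z)$. Replace each set $Z$ by $G(Z)$. Append the family of all singletons in the range of $G$. Then delete each family all of whose sets are Boolean combinations, within this range, of sets in earlier families. Each surviving family refines the partition generated by the earlier ones, so fewer than $L$ survive.

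The priority is the least of the following numbers: $2j$ if the $j$th family is deleted, $2j+1$ if it leaks, and $2L+2$. A family is appended at each step, so deletions occur infinitely often. Hence the least priority seen infinitely often is at most $2L$.

If it is $2j+1$, then eventually none of the first $j$ families is deleted, and the $j$th leaks infinitely often. The successive images of one of its sets, preceded by empty sets, form an accumulator with infinitely many entries.

If it is $2j$, then from some time $i_0$ on the first $j-1$ families are present, are not deleted, and do not leak. From then on, every edge preserves membership and non-membership in their sets. These sets thus split the flow into finitely many \emph{strands} with no edges between them.

Infinitely many families are deleted in place $j$, so some of them were appended arbitrarily late. When a family appended after $i_0$ is deleted in place $j$, each of its sets is a union of strands. Such a set consists of the descendants of one letter, so it is exactly that letter's strand. Every letter has successors. Hence every letter after time $i_0$ eventually has its whole strand as its set of descendants. An accumulator that meets a strand therefore contains it from some time on. So each accumulator is eventually a fixed union of strands, and has no further entries.
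\end{proof}

\subsection{The support game}

The \emph{support game} is played by Builder and Refuter. Its nodes are pairs of a position and a state of the automaton, and the initial nodes are those with the initial state. At a node with position $\tau$, Builder chooses a set $Y$ that supports $\tau$, and Refuter chooses a step in $Y$. The play moves to the position to which this step leads, and the automaton reads its graph. A player who cannot move loses. Builder wins an infinite play if its flow has finite capacity. By Lemma~\ref{lem:aut}, this is a finite parity game.

\begin{theorem}\label{thm:game}
A support system has a finite self-supporting model iff Builder wins the support game from some initial node.
\end{theorem}
\begin{proof}
$(\Rightarrow)$ Annotate the model $M$ as in Lemma~\ref{lem:models}(i), with $m$ worlds. Builder maintains an $r$-tuple $t_i$ whose type is the current position, and plays $Y=\{\tp(t_iu)\mid u\in\dom(M)^r\}$. Then $\fA[t_i,Y]=M$, so $Y$ is supporting. She chooses $t_{i+1}$ so that $t_it_{i+1}$ realizes Refuter's step. Given an accumulator, consider the set of worlds in which the letter of $t_i$ lies in $Z_i$. This set never shrinks, and it grows at every entry. So there are at most $m$ entries.

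$(\Leftarrow)$ Fix a positional strategy that wins from an initial node $v_0$. Let $V$ be the set of nodes reachable under it. For $v\in V$, let $Y_v$ be Builder's move, let $\fA_v$ and $t_v$ witness that it is supporting, and let $U_v=\{u\mid\tp(t_vu)\in Y_v\}$. Each $u\in U_v$ determines a next node $v{\cdot}u$, and $\tp(t_{v\cdot u})=\tp(u)$. Let $m$ bound the number of worlds of every $\fA_v$.

\emph{Step 1: the number of entries is bounded.} Along a finite path from $v_0$, an accumulator has at most $c=|V|2^L$ entries. Otherwise two entry times would have the same node and the same set $Z_i$. Repeating the segment between them for ever would give a play that follows the strategy and is lost.

\emph{Step 2: finitely many worlds suffice.} Let $z_0$ be a word consisting of $m(2m)^c$ occurrences of each letter of $t_{v_0}$, and let $\nu$ be its length. Call a pair $(v,z)$ \emph{ample} if $z$ has length $\nu$, uses only letters of $t_v$, and uses each of them at least $m$ times.

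For an ample pair and a letter $a$ of $t_v$, distribute the occurrences of $a$ in $z$ as evenly as possible among the worlds of $\fA_v$ that give $t_v$ the letter $a$. Each of these worlds receives at least the fraction $\delta=1/(2m)$ of the occurrences. Fix one such distribution. Let $\fA_{v,z}$ be $\fA_v$ with $\nu$ worlds, the $i$th being the world that received the $i$th place of $z$. The word of $t_v$ in $\fA_{v,z}$ is $z$. Every world of $\fA_v$ is used, so good tuples remain good. For $u\in U_v$, let $z{\cdot}u$ be the word of $u$ in $\fA_{v,z}$, and call $(v{\cdot}u,z{\cdot}u)$ a \emph{successor} of $(v,z)$.

We claim that every pair reachable from $(v_0,z_0)$ is ample. Take a sequence of successors $(v_0,z_0),\dots,(v_n,z_n)$ whose first $n$ pairs are ample, and let $G_0,\dots,G_{n-1}$ be its flow. Let $Q_i(a,b)$ be the fraction of the places carrying $a$ in $z_i$ that carry $b$ in $z_{i+1}$. This is a stochastic matrix whose entries are at least $\delta$ on $G_i$ and zero elsewhere. If $x_i$ is the row vector of letter counts of $z_i$, then $x_{i+1}=x_iQ_i$.

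Fix a letter $b$ of $t_{v_n}$. Let $f_n$ be its indicator vector, and put $f_i=Q_if_{i+1}$. No $f_i$ is zero, since every letter has a predecessor. The zero sets $Z_i$ of the $f_i$ form an accumulator. Let $\mu_i$ be the least positive entry of $f_i$. We always have $\mu_i\ge\delta\mu_{i+1}$. If there is no entry at time $i$, then each positive entry of $f_i$ is an average of positive entries of $f_{i+1}$, so $\mu_i\ge\mu_{i+1}$. By Step~1, $\mu_0\ge\delta^c$. Hence
\[
x_n(b)=x_0f_0\ge m(2m)^c\delta^c=m,
\]
which proves the claim.

The $i$th world has the same sort in all reachable $\fA_{v,z}$. Call the sequence of values of an element in the $\nu$ worlds its \emph{label}. There are finitely many labels and finitely many reachable pairs.

\emph{Step 3: a finite interpretation.} Take a unary predicate for each label, and an $r$-ary predicate $T_{v,z}$ for each reachable pair. Regard the elements of $\fA_{v,z}$ that occur in $t_v$ or in a tuple of $U_v$ as variables $\vec y$. Let $\psi_{v,z}(\vec y)$ be the conjunction of their labels, of all facts over $t_v$ or over a tuple of $U_v$, and of the atoms $T_{v\cdot u,z\cdot u}(u)$ for $u\in U_v$. Consider the sentences that say:
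\begin{itemize}
\item $\exists\vec x\;T_{v_0,z_0}(\vec x)$;
\item $\forall\vec x\,\bigl(T_{v,z}(\vec x)\to\exists\vec y\,(\vec x=t_v\wedge\psi_{v,z}(\vec y))\bigr)$, for each reachable pair;
\item no pattern has a match, and no element has two labels.
\end{itemize}
They have a model. Start with $\fA_{v_0,z_0}$. Along each $u\in U_v$ in each copy of some $\fA_{v,z}$, glue a fresh copy of $\fA_{v\cdot u,z\cdot u}$, identifying $u$ with $t_{v\cdot u}$. Let $T_{v,z}$ hold of the tuple $t_v$ of each copy of $\fA_{v,z}$. Identified elements have equal labels. By Lemma~\ref{lem:glue}, each gluing preserves admissibility and partial matches. So the process can continue, and its union is admissible.

By Section~\ref{sec:tools}, the sentences have a finite model. In it, choose one witnessing match of $\psi_{v,z}$ for each $T_{v,z}$-fact. Let $\fA^*$ be the union of the images of these matches, with any order and with the $\nu$ worlds given by the labels. After dropping the added predicates, it is an annotation. Let $M$ be its base part.

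\emph{Step 4: $M$ is a self-supporting model.} The chosen matches preserve labels. Every base fact of $\fA^*$ is the image of a fact over a good tuple, so (G2) holds throughout $\fA^*$. Conditions (G1) and (G3) pass from $t_v$ and the tuples of $U_v$ to their images. These images are therefore good, and every element and base fact is over one of them. By Lemma~\ref{lem:models}(ii), $M$ is a model of $\Pi$.

A fact of $M$ is the image of a fact over some $t_v$ or over some $u\in U_v$. In the second case, $T_{v\cdot u,z\cdot u}$ holds of the image of $u$, and $u$ has the type of $t_{v\cdot u}$. The fact is then also the image of a fact over $t_{v\cdot u}$ under a chosen match. So it is enough to consider the image of a fact $p(s)$ over $t_v$. Here $\Pi'$ derives $p'(s)$ from $\fA_v[t_v,Y_v]$. The chosen match extends to a homomorphism from $\fA_v[t_v,Y_v]$ to $M$, because the remaining elements occur in none of its facts. Hence $\Pi'$ derives the image of $p'(s)$ from $M$.
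\end{proof}

Builder has triply exponentially many moves, so we do not construct the game explicitly.

\begin{proposition}\label{prop:upper}
Non-existence of a finite self-supporting model is in \NEXP.
\end{proposition}
\begin{proof}
There are doubly exponentially many nodes and steps. Guess a set $W$ of nodes that contains all initial nodes. For each $v\in W$, guess a set $E_v$ of steps that take $v$ to nodes of $W$. Check that
\begin{itemize}
\item[(i)] the least priority on every cycle of guessed steps is odd, and
\item[(ii)] for each $v\in W$, the set of steps outside $E_v$ does not support the position of $v$.
\end{itemize}
Condition (i) is checked in time polynomial in the graph. Condition (ii) is checked by guessing assignments for the formulas of Proposition~\ref{prop:support}.

If the checks succeed, every supporting set at $v\in W$ meets $E_v$. Refuter always chooses such a step, and wins by (i). Conversely, suppose that Refuter wins from all initial nodes. Let $W$ be his winning region, and let $E_v$ collect the replies at $v$ of a positional strategy that wins on $W$. Then (ii) holds. So does (i), since Builder can make the play follow any cycle of these steps. Theorem~\ref{thm:game} completes the proof.
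\end{proof}

\section{Comparing Dl-programs and Default Theories}\label{sec:main}

\subsection{Dl-programs}

\begin{theorem}\label{thm:main}
For guarded dl-programs over $\SHI$, as defined in Section~\ref{sec:prelim}, and under weak or strong answer sets, equivalence, containment and strong equivalence are \NEXP-complete. Satisfiability is complete for co-\NEXP. The lower bounds hold already for $\ALC$.
\end{theorem}
\begin{proof}
The lower bounds are proved in Appendix~\ref{app:hard}. By Propositions~\ref{prop:reduce} and~\ref{prop:upper}, unsatisfiability is in \NEXP. We reduce each of the other problems to at most two instances of it, with a fresh goal $g$.

For containment and equivalence, we may assume that no predicate of $\sigma$ occurs in a head. Indeed, we can replace each $p\in\sigma$ in the schema by a fresh $p^0$ and add $p(\vec x)\lto p^0(\vec x)$ to both programs.

\emph{Containment.} Rename the predicates outside $\sigma$ apart, using the indices $1$ and $2$. Take the union of the two programs and add $g\lto p_1(\vec x),\Not p_2(\vec x)$. The answer sets correspond to pairs of answer sets of $P_1$ and $P_2$ on the same database. They contain $g$ exactly when the pair violates containment.

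\emph{Equivalence.} Obtain $P_2^*$ from $P_2$ by replacing each predicate $p\notin\sigma$ by a fresh $p^*$ everywhere except in evaluated literals. It is still guarded. To $P_1\cup P_2^*$ add, for every $p\notin\sigma$ in either program,
\[
g\lto p(\vec x),\Not p^*(\vec x),\qquad g\lto p^*(\vec x),\Not p(\vec x).
\]
An answer set on $D$ consists of an answer set $I$ of $P_1$, a starred copy of the least model of $P_2^I$ containing $D$, and $g$ if the two differ. So $g$ is satisfiable iff, on some database, some answer set of $P_1$ is not an answer set of $P_2$. A second instance exchanges the programs.

\emph{Strong equivalence.} Following Turner (2003), call $(X,Y)$ an SE-model of $P$ if $X\subseteq Y$ have the same finite domain and both are models of $P^Y$. Then $Y$ is an answer set iff $(Y,Y)$ is the only SE-model with second component $Y$. The SE-models of a union are the common SE-models. So programs with the same SE-models are strongly equivalent.

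Conversely, let $(X,Y)$ be an SE-model of $P_1$ and not of $P_2$. If $Y$ is not a model of $P_2^Y$, adding the facts of $Y$ makes $Y$ an answer set for $P_1$ only. Otherwise, adding the facts of $X$ and the rules $a\lto b$ for $a,b\in Y\setminus X$ makes $Y$ an answer set for $P_2$ only.

It remains to compare SE-models. Let the database hold $Y$ under the original predicates and $X$ under starred ones; now all predicates are starred outside evaluated literals. For $i=1,2$, each rule $H\lto B$ of $P_i$ and each predicate $p$, take the guarded rules
\[
v_i\lto B,\Not H,\qquad v_i\lto B^*,\Not H^*,\qquad v_i\lto p^*(\vec x),\Not p(\vec x).
\]
They derive $v_i$ iff $(X,Y)$ is not an SE-model of $P_i$. Add $g\lto v_1,\Not v_2$ and $g\lto v_2,\Not v_1$.
\end{proof}

\subsection{Terminological default theories}

A \emph{terminological default theory} $(O,\Delta)$ consists of an ontology and a finite set of defaults
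\[
\delta=\frac{C:J_1,\dots,J_l}{E}\qquad(l\ge0),
\]
where $C$, the $J_i$ and $E$ are concepts. An \emph{ABox} over a signature $\sigma$ of concept and role names is a database $D$ over $\sigma$, read as a set of assertions. Following Baader and Hollunder (1995), the defaults are instantiated with the individuals in $\dom(D)$.

For a theory $F$, let $\Gamma_\Delta(F)$ be the least deductively closed theory that includes $O\cup D$ and satisfies the following condition for every default and individual $a$: if it contains $C(a)$, and no $\neg J_i(a)$ is in $F$, then it contains $E(a)$. The \emph{extensions} for $D$ are the fixpoints of $\Gamma_\Delta$.

\begin{theorem}\label{thm:default}
Given $\sigma$ and terminological default theories $(O,\Delta_1)$ and $(O,\Delta_2)$ over $\SHI$, it is \NEXP-complete to decide whether they have the same extensions for every finite ABox over $\sigma$. The lower bound holds already for $\ALC$.
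\end{theorem}
\begin{proof}
For the lower bound see Appendix~\ref{app:hard}. Treat $\Delta_1$ and $\Delta_2$ as disjoint, and take a unary predicate $a_\delta$ for each default. Let $\lambda_i$ pass the ABox to the ontology, and contain $E\oplus a_\delta$ for each $\delta\in\Delta_i$ with conclusion $E$. For $i=1,2$ and $\delta\in\Delta_i$ as above, take the rules
\begin{align*}
a_\delta(x)&\lto\DL[\lambda_i;C](x),\ \Not\DL[\lambda_1;\neg J_1](x),\dots,\Not\DL[\lambda_1;\neg J_l](x),\\
g&\lto a_\delta(x),\ \Not\DL[\lambda_{3-i};E](x).
\end{align*}
The justifications use $\lambda_1$ for both values of $i$. This program is guarded. We consider its strong answer sets.

Let $F_i(I)$ be the deductive closure of $O(I;\lambda_i)$, and let $I'$ be the least model of the reduct for $I$ that contains $D$. Its $a_\delta$-facts for $\delta\in\Delta_i$ are exactly the default instances applied in building $\Gamma_{\Delta_i}(F_1(I))$. So $F_i(I')=\Gamma_{\Delta_i}(F_1(I))$.

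Thus, in an answer set $I$, the theory $F=F_1(I)$ is an extension of $(O,\Delta_1)$, and $F_2(I)=\Gamma_{\Delta_2}(F)$. Every extension arises in this way, by taking the applied instances. The atom $g$ is present iff one of these two theories lacks a conclusion of the other, that is, iff $F$ is not an extension of $(O,\Delta_2)$. We apply Theorem~\ref{thm:main} to this program and to the one with $\Delta_1$ and $\Delta_2$ exchanged.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Logical accounts of dl-programs}

Besides default logic, classes of dl-programs have been embedded into MKNF (Motik and Rosati, 2010) and described in the logic of here-and-there (Fink and Pearce, 2010). The latter work characterizes equivalence relations between dl-programs model-theoretically. Our concern is to decide such relations when the set of constants is not fixed. The elimination of $\ominus$ and the double negation in Proposition~\ref{prop:reduce} are those of Wang et al.\ (2011). The encoding of defaults in Theorem~\ref{thm:default} follows the approach of Eiter et al.\ (2008) and Dao-Tran et al.\ (2009).

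\subsection{Containment of monotone queries}

Containment is \NEXP-complete for monadic disjunctive Datalog and related ontology-mediated queries (Bourhis and Lutz, 2016), and for guarded monotone SNP (Barsukov et al., 2025). It is also decidable for nested monadic and guarded Datalog queries (Bourhis et al., 2015). All these queries are preserved under homomorphisms, and for them finite and infinite databases give the same containment relation. Example~\ref{ex:cycle} shows that both properties fail here.

Barsukov et al.\ also use the theorem of Hubi\v cka and Ne\v set\v ril to replace a solution by one that depends only on types. This method goes back to Bodirsky et al.\ (2013), and Klin et al.\ (2015) use it for infinite constraint instances. Proposition~\ref{prop:support} belongs to this line. It needs the dual Ramsey theorem in addition, because each false dl-atom may require its own world.

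\subsection{Finite models with guarded negation}

Finite satisfiability is decidable for the two-way $\mu$-calculus (Boja\'nczyk, 2002) and for guarded-negation fixpoint logic (B\'ar\'any et al., 2015). This yields containment for Datalog with guarded negation (B\'ar\'any et al., 2012). These logics have no counterpart of a dl-atom that tests non-colourability.

Finite capacity, its recognition by a parity condition, and the passage from bounded capacity to a finite population by even splitting are ideas of Bertrand et al.\ (2019), developed for controlling many copies of an automaton. In Section~\ref{sec:finite} the population consists of models of the ontology, and the legal moves are supplied by Section~\ref{sec:types}.

\section{Conclusion}\label{sec:concl}

We have shown that guarded dl-programs and terminological default theories over $\SHI$ can be compared on all finite databases at once, and that the comparison is \NEXP-complete. The lower bound for equivalence uses neither default negation nor recursion in the rules. Adding both therefore does not raise the worst-case complexity.

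Some restrictions are necessary. Without guards, containment is undecidable already for Datalog (Shmueli, 1993). With functional roles, it is undecidable already for atomic ontology queries (Bienvenu et al., 2014). We have not treated constants, nominals, negative role inputs or equality inputs. For programs with $\ominus$, we have also left aside the well-supported and FLP semantics, and strong answer sets defined by semantic monotonicity.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Abramson, F. G., and Harrington, L. A. (1978). Models without indiscernibles. \emph{Journal of Symbolic Logic}, 43.
\item Baader, F., and Hollunder, B. (1995). Embedding defaults into terminological knowledge representation formalisms. \emph{Journal of Automated Reasoning}, 14.
\item B\'ar\'any, V., ten Cate, B., and Otto, M. (2012). Queries with guarded negation. \emph{Proceedings of the VLDB Endowment}, 5(11).
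\item B\'ar\'any, V., ten Cate, B., and Segoufin, L. (2015). Guarded negation. \emph{Journal of the ACM}, 62(3).
\item Barsukov, A., Pinsker, M., and Rydval, J. (2025). Containment and FO-rewritability for guarded monotone strict NP. arXiv:2310.01254. Preliminary version of the containment result in \emph{Proc.\ ICALP 2025}.
\item Bertrand, N., Dewaskar, M., Genest, B., Gimbert, H., and Godbole, A. A. (2019). Controlling a population. \emph{Logical Methods in Computer Science}, 15(3).
\item Bienvenu, M., ten Cate, B., Lutz, C., and Wolter, F. (2014). Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. \emph{ACM Transactions on Database Systems}, 39(4).
\item Bodirsky, M., Pinsker, M., and Tsankov, T. (2013). Decidability of definability. \emph{Journal of Symbolic Logic}, 78(4).
\item Boja\'nczyk, M. (2002). Two-way alternating automata and finite models. In \emph{Proc.\ ICALP 2002}.
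\item B\"orger, E., Gr\"adel, E., and Gurevich, Y. (1997). \emph{The Classical Decision Problem}. Springer.
\item Bourhis, P., Kr\"otzsch, M., and Rudolph, S. (2015). Reasonable highly expressive query languages. In \emph{Proc.\ IJCAI 2015}.
\item Bourhis, P., and Lutz, C. (2016). Containment in monadic disjunctive Datalog, MMSNP, and expressive description logics. In \emph{Proc.\ KR 2016}.
\item Cherlin, G., Shelah, S., and Shi, N. (1999). Universal graphs with forbidden subgraphs and algebraic closure. \emph{Advances in Applied Mathematics}, 22.
\item Dao-Tran, M., Eiter, T., and Krennwallner, T. (2009). Realizing default logic over description logic knowledge bases. In \emph{Proc.\ ECSQARU 2009}.
\item Eiter, T., Ianni, G., Lukasiewicz, T., Schindlauer, R., and Tompits, H. (2008). Combining answer set programming with description logics for the Semantic Web. \emph{Artificial Intelligence}, 172.
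\item Emerson, E. A., and Jutla, C. S. (1991). Tree automata, mu-calculus and determinacy. In \emph{Proc.\ FOCS 1991}.
\item Fink, M., and Pearce, D. (2010). A logical semantics for description logic programs. In \emph{Proc.\ JELIA 2010}.
\item Graham, R. L., and Rothschild, B. L. (1971). Ramsey's theorem for $n$-parameter sets. \emph{Transactions of the American Mathematical Society}, 159.
\item Hubi\v cka, J., and Ne\v set\v ril, J. (2019). All those Ramsey classes. \emph{Advances in Mathematics}, 356. arXiv:1606.07979.
\item Klin, B., Kopczy\'nski, E., Ochremiak, J., and Toru\'nczyk, S. (2015). Locally finite constraint satisfaction problems. In \emph{Proc.\ LICS 2015}.
\item Lutz, C., and Wolter, F. (2017). The data complexity of description logic ontologies. \emph{Logical Methods in Computer Science}, 13(4).
\item Motik, B., and Rosati, R. (2010). Reconciling description logics and rules. \emph{Journal of the ACM}, 57(5).
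\item Ne\v set\v ril, J., and R\"odl, V. (1977). Partitions of finite relational and set systems. \emph{Journal of Combinatorial Theory, Series A}, 22.
\item Reiter, R. (1980). A logic for default reasoning. \emph{Artificial Intelligence}, 13.
\item Shmueli, O. (1993). Equivalence of Datalog queries is undecidable. \emph{Journal of Logic Programming}, 15.
\item Tobies, S. (2001). \emph{Complexity Results and Practical Algorithms for Logics in Knowledge Representation}. Ph.D.\ thesis, RWTH Aachen.
\item Turner, H. (2003). Strong equivalence made easy: Nested expressions and weight constraints. \emph{Theory and Practice of Logic Programming}, 3.
\item Wang, Y., You, J.-H., Yuan, L. Y., Shen, Y.-D., and Eiter, T. (2011). Embedding description logic programs into default logic. arXiv:1111.1486.
\end{list}

\appendix
\section{Lower Bounds}\label{app:hard}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:default} (continued)]
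We reduce from the following problem. Given $n\ge1$ in unary, a finite set of tiles with horizontal and vertical compatibility relations, and a tile $d_0$, can the torus of side $2^{2^n}$ be tiled with $d_0$ at the origin? This is \NEXP-hard by the standard simulation of Turing machines (B\"orger et al., 1997, Section 6.1), with the initial row enforced by additional tiles. As in Bourhis and Lutz (2016), we store coordinates at the leaves of binary trees.

The schema $\sigma$ has binary predicates $H$, $V$ and $R_{j\beta}$, for $j\in[n]$ and $\beta\in\{0,1\}$, and unary predicates $L_c$ for $c\in\{0,1\}^4$. The list $\lambda$ passes each predicate to a role or concept of the same name. A path along $R_{1s_1},\dots,R_{ns_n}$ has \emph{address} $s\in\{0,1\}^n$. An element \emph{spells} a word $w$ of length $2^n$ if it is the root of a homomorphic image of the full binary tree of such paths, with the leaf of address $s$ in $L_{w_s}$.

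The word $w$ encodes four binary numbers $(x,y,x',y')$, least significant bit first. A fixed finite automaton accepts the words with $x'=x+1$ and $y'=y+1$ modulo $2^{2^n}$. Another accepts those among them with $x=y=0$. The $\ALC$ ontology $O$ has three parts.

\emph{Cells.} For the first automaton, take the axioms
\[
L_c\sqsubseteq W_{n,q,q'},\qquad \exists R_{j0}.W_{j,q,q''}\sqcap\exists R_{j1}.W_{j,q'',q'}\sqsubseteq W_{j-1,q,q'},\qquad W_{0,q_0,q_f}\sqsubseteq\mathit{Cell}.
\]
The first is for each transition $(q,c,q')$, the second for all $j$ and all states, and the third for the initial state $q_0$ and each final state $q_f$. In the least interpretation satisfying them over a database, $\mathit{Cell}$ holds of the elements that spell an accepted word. Treat the second automaton likewise, with fresh names and a concept $\mathit{Origin}$.

\emph{Tiles.} Take $S_0\sqsubseteq\forall H.S_0\sqcap\forall V.S_0$. Let $S_0\sqcap\mathit{Cell}$ imply the disjunction of concepts $T_d$, one for each tile, and let $S_0\sqcap\mathit{Origin}\sqsubseteq T_{d_0}$. Add $T_d\sqcap\exists H.T_{d'}\sqsubseteq\bot$ for horizontally incompatible tiles, and likewise for $V$.

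\emph{Defects.} A \emph{conflict} is a triple $\iota=(E,c,c')$ of one of three kinds:
\begin{itemize}
\item $E$ is the identity and $c\ne c'$;
\item $E=H$ and $(c_3,c_2)\ne(c'_1,c'_2)$;
\item $E=V$ and $(c_1,c_4)\ne(c'_1,c'_2)$.
\end{itemize}
A database has a \emph{defect} $\iota$ at $z$ if there are $a,a'$ with $E(a,a')$, and paths with the same address from $a$ to $z\in L_c$ and from $a'$ to some $z'\in L_{c'}$. The axioms $\top\sqsubseteq\forall R_{j\beta}.A_{j\beta}$ and $A_{j\beta}\sqsubseteq\forall R_{i\gamma}.A_{j\beta}$, for $i>j$, mark each leaf with its address. For each conflict, take fresh concept names and, for all $i,j\in[n]$ and $\beta,\gamma\in\{0,1\}$, the axioms
\begin{gather*}
S_\iota\sqcap L_c\sqcap A_{j\beta}\sqsubseteq X_n^{j\beta},\qquad \exists R_{i\gamma}.X_i^{j\beta}\sqsubseteq X_{i-1}^{j\beta},\\
X_0^{j\beta}\sqsubseteq\forall E.Y_0^{j\beta},\qquad Y_{i-1}^{j\beta}\sqsubseteq\forall R_{i\gamma}.Y_i^{j\beta},\qquad L_{c'}\sqcap M_1\sqcap\dots\sqcap M_n\sqsubseteq\bot .
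\end{gather*}
Here $M_j$ abbreviates $(Y_n^{j0}\sqcap A_{j0})\sqcup(Y_n^{j1}\sqcap A_{j1})$, and $\forall E$ is omitted for the identity. Asserting $S_\iota(z)$ sends the address of $z$ up its tree, across $E$, and down again. So if $D$ has a defect $\iota$ at $z$, then $O\cup D\models\neg S_\iota(z)$.

We claim that a tiling exists iff the following holds for every database $D$:
\begin{itemize}
\item[$(*)$] if $O\cup D\models\neg S_0(a)$ for some $a$, then $O\cup D\models\neg S_\iota(z)$ for some conflict $\iota$ and some $z$.
\end{itemize}

Suppose that a tiling exists. It is enough to consider $D$ without defects. Then each element spells at most one word, and $H$- and $V$-facts between cells respect their coordinates. Tile each cell according to its coordinates. Let $S_0$ hold everywhere, leave the concepts $S_\iota$, $X$ and $Y$ empty, and interpret the remaining ones minimally. This is a model of $O\cup D$, so no $\neg S_0(a)$ follows.

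Suppose that no tiling exists. Let $D$ be the torus with a separate tree at each cell that spells the correct word. Asserting $S_0$ at a cell forces a tiling, so $\neg S_0$ follows there. Now assert $S_\iota(z)$ for one $\iota$ and one $z$, and interpret all concepts minimally. The concept $M_1\sqcap\dots\sqcap M_n$ can hold only if $z$ is a leaf in $L_c$, and only at the leaf with the same address in the tree of the $E$-neighbour. That leaf is not in $L_{c'}$. So we have a model, and $(*)$ fails.

Let $P_2$ consist of the rules $g\lto\DL[\lambda;\neg S_\iota](x)$ for all conflicts. Let $P_1$ be $P_2$ together with $g\lto\DL[\lambda;\neg S_0](x)$. Under either semantics, each program has one answer set on $D$, namely $D$ or $D\cup\{g\}$. Their equivalence, and the containment of $P_1$ in $P_2$ for $g$, both amount to $(*)$ for all $D$. If $(*)$ always holds, the extra rule can fire only when a rule of $P_2$ can, so the programs also have the same SE-models. Strong equivalence implies equivalence, and hence amounts to the same condition. Hardness of unsatisfiability follows from the reduction of containment to it.

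Finally, let $\Delta_2$ consist of the justification-free defaults with prerequisite $\neg S_\iota$ and conclusion $\bot$. Let $\Delta_1$ also contain the one with prerequisite $\neg S_0$. The set $O\cup D$ is always consistent, since $S_0$ and all $S_\iota$ can be empty. Each theory has exactly one extension. It is inconsistent if some prerequisite follows from $O\cup D$, and it is the deductive closure of $O\cup D$ otherwise. So the extensions agree for all ABoxes iff $(*)$ always holds.
\end{proof}

\end{document}
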